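# LazyGCN meets Max-Margin: How Rarely Can We Afford to Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

LazyGCN recycles its $k$th sampled batch for $\rho^kR$ steps, so it loads only $O(\log T)$ batches in $T$ steps. We ask which classifier such a schedule learns when the model can fit the training labels. For one-layer GCNs with cross-entropy loss and any constant step size, we identify the exact limits of laziness. With refresh times $t_k$, convergence in probability to the max-margin direction is guaranteed if and only if $\log t_{k+1}/\log t_k\to1$. The full-batch loss rate $O(1/t)$ is guaranteed in probability if and only if $t_{k+1}/t_k$ is bounded, so geometric growth is the fastest that preserves it. For a known horizon, $\Theta(\log\log T)$ batches are necessary and sufficient. The expected loss has a critical growth rate, whose logarithm we determine up to a factor $\sqrt{1-\gamma^2}$, where $\gamma$ is the margin. For ReLU GCNs of any depth, we show that late-stage training approaches KKT points of the margin problem under every data order that gives each example $t^{1-o(1)}$ of the first $t$ steps.

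## 1 Introduction

In sampling-based training of Graph Convolutional Networks (GCNs), preparing a batch often costs far more than taking a gradient step on it. Ramezani et al. [1] therefore proposed LazyGCN, which freezes a sampled batch and recycles it for a period that grows by a factor $\rho$ after each refresh. Their intuition is that recycling becomes safer as the gradient vanishes. Their analysis, however, bounds the gradient error at a parameter independent of the batch, whereas recycled iterates depend on the batch. This matters because the latest batch occupies a constant fraction of the entire run. If two nodes have equal features and opposite labels and are loaded one at a time, every long epoch ends with one of them misclassified.

Gradients do vanish when the model can separate the data. The cross-entropy loss then has no minimizer, and the algorithm decides which of many perfect classifiers is learned. This leads to our question: *how quickly can the recycling period grow before "when to sample" changes what is learned, or how fast it is learned?*

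Earlier results leave this regime open. The data echoing bounds of Agarwal et al. [2] retain a statistical term of order $K^{-1/2}$ after $K$ batches, which here is only $(\log T)^{-1/2}$. On linearly separable data, full-batch gradient descent has loss $O(1/t)$ and converges to the max-margin direction [3], as does SGD with fresh mini-batches [4]. The closest work is by Jung, Cho and Yun [5], who extend this to a *fixed* number of steps per task on non-degenerate binary data. Their cyclic theorem requires a step size inversely proportional to that number. At the other extreme, Evron et al. [6] solve each weakly regularized task completely and show that the limit need not maximize the margin. For homogeneous networks, Lyu and Li [7] prove convergence to KKT points for full-batch training. Schechtman and Schreuder [8] treat nonsmooth SGD with fresh batches, assuming that the normalized margin stays positive.

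We allow unbounded recycling periods, any constant step size and any number of classes. For one-layer GCNs we obtain the following conditions, each with a matching lower bound.

| Guarantee (in probability) | Refresh times | Fewest batches in $T$ steps |
|---|---|---|
| Max-margin direction | $\log t_{k+1}/\log t_k\to1$ | $\omega(\log\log T)$ |
| Loss $O(1/t)$ at every time | $t_{k+1}/t_k$ bounded | $\Theta(\log T)$ |
| Loss $O(1/T)$ at a known horizon | chosen for $T$ | $\Theta(\log\log T)$ |

We also give a necessary and sufficient condition on an arbitrary data order for max-margin convergence. It covers degenerate data, a case expected but not proved in [5]. For deep ReLU networks, the same condition replaces the independent sampling of [8], and we prove their positivity assumption for large separating initializations.

**Organization.** Section 2 sets up notation and Section 3 describes the algorithm. Section 4 states the guarantees, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the supplementary material.

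## 2 Background

We consider node classification with $C$ classes on a finite graph, using an $L$-layer ReLU GCN without biases. Its stacked weights are denoted by $\theta$.

**Sampled examples.** An *example* $\xi$ is a target node together with its sampled neighborhoods and aggregation weights in all layers. We assume that the sampler can produce only finitely many examples. For each pair $i=(\xi,c)$ with $c$ a wrong class, write $i\in\xi$, and let $q_i(\theta)$ be the logit of the true class minus that of $c$. Define

$$\ell_\xi=\log\Big(1+\sum_{i\in\xi}e^{-q_i}\Big),\qquad q=\min_iq_i,\qquad \mathcal L=\max_\xi\ell_\xi .$$

Then $\log(1+e^{-q})\le\mathcal L\le Ce^{-q}$. The full-graph training loss is at most $\mathcal L$ if the sampler keeps whole neighborhoods. By Jensen's inequality, the same holds if $L=1$ and the sampled aggregation is unbiased.

**One-layer GCN.** Here $q_i(\theta)=\langle z_i,\theta\rangle$, and we scale the features so that $\|z_i\|\le1$. If some $\theta$ has $q(\theta)>0$, put

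$$w=\arg\min\{\|\theta\|:q(\theta)\ge1\},\qquad\gamma=1/\|w\|.$$

We have $w=\sum_i\alpha_iz_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=\gamma^{-2}$, where the sum runs over the *support vectors*, those with $\langle z_i,w\rangle=1$. The data are *non-degenerate* if all these $\alpha_i$ can be chosen positive.

**Deep GCN.** Fixing the on/off pattern of the ReLUs turns $q_i$ into a homogeneous polynomial $P$ of degree $L$, which we call a *piece* of $q_i$. The piece is *active* on the closed semialgebraic cone where the weak signs of the pre-activations agree with its pattern. There $P=q_i$. Backpropagation returns the gradient of an active piece, denoted $\nabla q_i$.

A point $\theta$ with $q(\theta)>0$ is a *KKT direction* if it is a nonnegative combination of gradients $\nabla P(\theta)$ of active pieces with $P(\theta)=q(\theta)$. This is the first-order condition for maximizing the normalized margin $\bar q(\theta)=q(\theta)/\|\theta\|^L$, with derivatives understood through backpropagation as in [8, 13].

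## 3 Lazy training with a general schedule

Algorithm 1 is LazyGCN [1] with the refresh times left free.

> **Algorithm 1.** **Input:** $\theta_0$, step size $\eta>0$, refresh times $0=t_0<t_1<\cdots$
>
> **for** $k=0,1,\dots$ **do**
> 1. Draw a fresh, independent batch of $S$ examples (repeats are allowed).
> 2. For $t_k\le t<t_{k+1}$, choose a mini-batch $\mathcal B_t$ of $B$ entries uniformly from this batch and set $\theta_{t+1}=\theta_t-\frac\eta B\sum_{\xi\in\mathcal B_t}\nabla\ell_\xi(\theta_t)$.

**(1) When to sample.** The refresh times are deterministic. The *geometric schedule* of [1] is $t_k-t_{k-1}=\lceil\rho^kR\rceil$ with $\rho>1$.

**(2) How to sample.** The batch distribution is arbitrary. We let $p\in(0,1)$ be a lower bound on the probability that a fresh batch contains any given example.

Let $N_\xi(t)$ count the steps before $t$ whose mini-batch contains $\xi$. A sequence of mini-batches, however generated, is *covering* if

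$$\log N_\xi(t)/\log t\to1\quad\text{for every }\xi .$$

## 4 Theoretical analysis

The guiding observation is that margins grow like $\log t$, so $\log t$ is the natural clock. On this clock a geometric epoch lasts only about $\log\rho$. We write $O_P(1)$ for a family that is bounded in probability.

### 4.1 Convergence analysis for one-layer GCNs

**Assumption 1.** *$L=1$, and some $\theta$ satisfies $q(\theta)>0$.*

Theorems 1–4 use this assumption and hold for every $\theta_0$ and every $\eta>0$.

**Theorem 1.** *For every covering sequence of mini-batches, $\theta_t/\log t\to w$.*

**Proposition 1.** *If $\log(t_{k+1}/t_k)=o(\log t_k/\log\log t_k)$, the mini-batches of Algorithm 1 are almost surely covering.*

Thus LazyGCN converges almost surely to the max-margin direction for every $\rho$. The limit depends only on which examples the sampler can produce. For convergence in probability we can give the exact conditions.

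**Theorem 2.** *(a) If $\log t_{k+1}/\log t_k\to1$, then $\mathbb E\|\theta_t/\log t-w\|^2\to0$.*

*(b) If $t_{k+1}/t_k$ is bounded, then $t\mathcal L(\theta_t)=O_P(1)$. If the data are also non-degenerate, then $\theta_t=w\log t+O_P(1)$.*

Part (b) recovers the full-batch asymptotics of [3], in probability, from $O(\log t)$ batches. The value of $\rho$ matters once we take expectations of the loss.

**Theorem 3.** *For the geometric schedule, $\mathbb E[\mathcal L(\theta_t)^\lambda]=O(t^{-\lambda})$ whenever*

$$0<\lambda<\lambda_\star:=\frac{\gamma\log(1/(1-p))}{\log\rho}.$$

*In particular, $\mathbb E\mathcal L(\theta_t)=O(1/t)$ if $\rho<(1-p)^{-\gamma}$.*

When the horizon is known, exponentially fewer batches suffice. A similar $\log\log T$ count appears in batched bandits [15].

**Theorem 4.** *There are $c,M>0$ such that, for all $K\ge1$ and $T\ge4^K$, some schedule with $2K$ batches satisfies*

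$$\mathbb E\log^+\big(T\mathcal L(\theta_T)\big)\le M(1+e^{-cK}\log T),\qquad\mathbb E\Big\|\frac{\theta_T}{\log T}-w\Big\|^2\le\frac MK .$$

Taking $K=\lceil c^{-1}\log\log T\rceil$ gives $T\mathcal L(\theta_T)=O_P(1)$ together with the max-margin direction.

### 4.2 Convergence analysis for deep GCNs

**Theorem 5.** *Fix any depth $L$, any $\eta>0$ and any covering sequence of mini-batches.*

*(a) If $\liminf_t\bar q(\theta_t)>0$, then $\mathcal L(\theta_t)\le t^{-1+o(1)}$, the normalized margin converges, and every limit point of $\theta_t/\|\theta_t\|$ is a KKT direction.*

*(b) If $q(v)>0$, the hypothesis of (a) holds for $\theta_0=bv$ for all sufficiently large $b$.*

By Proposition 1, this applies almost surely to LazyGCN. The threshold in (b) is then a finite random variable, so the conclusions of (a) hold with probability tending to one as $b\to\infty$.

## 5 Worst-case evaluation

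The following instances are binary, satisfy Assumption 1, and start from $\theta_0=0$. The step size is arbitrary.

**Theorem 6.** *(a) Suppose the $z_i$ are orthonormal. If the mini-batches are not covering, then $\theta_t/\|\theta_t\|\not\to w/\|w\|$.*

*(b) Take two orthonormal examples and $S=B=1$. If $\log t_{k+1}/\log t_k\not\to1$, the direction does not converge to $w/\|w\|$ in probability. If $t_{k+1}/t_k$ is unbounded, then $t\mathcal L(\theta_t)$ is not $O_P(1)$.*

*(c) Let $0<\gamma<1/\sqrt2$, $0<p<1$, $\rho>1$ and $\lambda>\lambda_\star/\sqrt{1-\gamma^2}$. There are data with margin $\gamma$ and a sampler with inclusion probabilities at least $p$ for which the geometric schedule has $\mathbb E[(t_k\mathcal L(\theta_{t_k}))^\lambda]\to\infty$.*

*(d) There is a two-example instance with $S=B=1$ on which every run of $T$ steps with at most $K$ batches has*

$$\mathcal L(\theta_T)\ge\tfrac12e^{-\eta}\,T^{-1+2^{-K}}.$$

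*This holds even if the batches and refresh times are chosen adaptively.*

**The effect of the schedule.** Parts (a) and (b) show that the conditions on the order and the schedule in Theorems 1 and 2 cannot be weakened.

**The effect of the growth rate $\rho$.** Every $\rho$ preserves the typical loss rate. By part (c), the expected rate can fail once $\rho>(1-p)^{-\gamma/\sqrt{1-\gamma^2}}$. So Theorem 3 is sharp over general samplers as $\gamma\to0$, including its constant.

**The effect of the number of batches $K$.** By part (d), loss $O(1/T)$ requires $K\ge\log_2\log T-O(1)$, which matches Theorem 4.

## 6 Conclusion

For one-layer GCNs on separable data, geometric recycling keeps both the max-margin bias and the $1/t$ loss rate. It is the fastest growth that keeps this rate at all times. Margin maximization also survives in deep ReLU GCNs, although there we prove neither a sharp rate nor a unique limit direction.

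## Broader Impact

The results suggest when data preparation can be reduced without changing the learned classifier. They concern plain SGD and require all sampled examples to be separable. Their constants depend on $p$, which can be very small under neighbor sampling. We report no experiments.

# Supplementary Material

**Organization.** Section A proves Theorem 1. Section B proves Proposition 1 and Theorems 2–4. Sections C and D prove Theorems 5 and 6. The letters $c,M$ denote positive constants that may change between occurrences.

If $\xi$ occurs $b_{t,\xi}$ times in $\mathcal B_t$, the update is

$$\theta_{t+1}=\theta_t+\sum_i\pi_{t,i}\nabla q_i(\theta_t),\qquad\pi_{t,i}=\frac{\eta b_{t,\xi}}B\,\frac{e^{-q_i(\theta_t)}}{1+\sum_{i'\in\xi}e^{-q_{i'}(\theta_t)}}\quad(i\in\xi).$$

Call $\mu_t=\sum_i\pi_{t,i}$ the *mass* of the step. Directly from this formula,

$$\mu_t\le\eta,\qquad\sum_i\pi_{t,i}e^{q_i(\theta_t)}\le\eta C,\qquad\mu_t\ge\frac{\eta}{B(1+e^{q_i(\theta_t)})}\ \text{ if }i\in\xi\in\mathcal B_t.\tag{1}$$

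## A Proof of Theorem 1

We first state four lemmas. The first is a comparator inequality of the kind used in [9, 10]. Let $\kappa=2\eta Ce^{\eta/2}$.

**Lemma 1.** *Let $0\le t''-t'\le e^s$ and $A=\sum_{t'\le t<t''}\mu_t$. For every $u$,*

$$\|\theta_{t''}-u\|^2\le\|\theta_{t'}-u\|^2-2A\,(q(u)-s)+\kappa .$$

We measure how far $\theta$ is from margin $s$ by the *lag* $\Lambda_s(\theta)=(s-q(\theta))_+$, the distance $D_s(\theta)=\operatorname{dist}(\theta,\{q\ge s\})$, and the potential

$$V_s(\theta)=\inf\big\{\|\theta-u\|^2/\delta:\ \delta\ge1,\ q(u)\ge s+\delta\big\}.$$

Comparing with interior points is a classical device for projection methods [11]. Optimizing over their depth $\delta$ gives a potential that is comparable to the lag and is reduced by the mass of the steps.

**Lemma 2.** *We have $\Lambda_s\le D_s\le\Lambda_s/\gamma$ and $4\Lambda_s\le V_s\le4(\Lambda_s+1)/\gamma^2$. For $a\ge0$, we have $D_{s+a}\le D_s+a/\gamma$ and $V_{s+a}\le V_s+4a/\gamma^2$.*

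Choose integer *checkpoints* $0=\tau_0<\tau_1<\cdots$, and call $[\tau_{j-1},\tau_j)$ *block $j$*. Set $s_0=0$, $s_j=\log\tau_j$ and $a_j=s_j-s_{j-1}$. Write $\Lambda_j,D_j,V_j$ for the three quantities at level $s_j$ and point $\theta_{\tau_j}$, and put $r_j=\theta_{\tau_j}-s_jw$.

**Lemma 3.** *For $\tau_{j-1}\le t\le\tau_j$,*

$$D_{s_j}(\theta_t)^2\le(D_{j-1}+a_j/\gamma)^2+\kappa,\qquad V_j\le V_{j-1}+4a_j/\gamma^2+\kappa .$$

*If an example attaining $q(\theta_{\tau_{j-1}})$ occurs in $n\ge1$ mini-batches of block $j$, then*

$$V_j\le(1-\gamma^2/4)(V_{j-1}+4a_j/\gamma^2)+M\big(1+\log(\tau_j/n)\big),\tag{2}$$

*where $M$ depends only on $\eta,B,C,\gamma,\theta_0$.*

**Lemma 4.** *For $\tau_{J-1}\le t\le\tau_J$,*

$$\|\theta_t-s_Jw\|^2\le\|r_{J-1}-a_Jw\|^2+\kappa\le\|\theta_0\|^2+\sum_{j=1}^J\Big(\frac{2a_j\Lambda_{j-1}+a_j^2}{\gamma^2}+\kappa\Big).$$

To prove the theorem, fix $\epsilon\in(0,1)$ and choose checkpoints with $s_j/s_{j-1}\to1+\epsilon$. By covering, each example occurs in at least $N_\xi(\tau_j)-\tau_{j-1}=\tau_j^{1-o(1)}$ mini-batches of block $j$. The last term of (2) is therefore $o(s_j)$. Dividing (2) by $s_j$ and iterating gives $\limsup V_j/s_j\le16\epsilon/\gamma^4$, so $\limsup\Lambda_j/s_j\le4\epsilon/\gamma^4$.

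Since $\sum_{j\le J}a_j=s_J$ and $J=o(s_J^2)$, Lemma 4 yields $\|\theta_t-s_Jw\|^2\le(9\epsilon/\gamma^6+o(1))s_J^2$ on block $J$. Hence

$$\limsup_t\|\theta_t/\log t-w\|\le3(1+\epsilon)\sqrt\epsilon/\gamma^3+\epsilon/\gamma .$$

Let $\epsilon\to0$. ∎

### A.1 Proof of Lemma 1

Since $\|\theta_{t+1}-\theta_t\|^2\le\mu_t^2\le\eta\mu_t$ and $q_i(u)\ge q(u)$,

$$\|\theta_{t+1}-u\|^2-\|\theta_t-u\|^2\le-2\mu_t(q(u)-s)+2\sum_i\pi_{t,i}\big(q_i(\theta_t)-s+\eta/2\big).$$

By $y\le e^y$ and (1), the last term is at most $\kappa e^{-s}$. Sum over $t$. ∎

### A.2 Proof of Lemma 2

The function $q$ is 1-Lipschitz, and $q(\theta+bw)\ge q(\theta)+b$ for $b\ge0$. This gives the claims about $D$.

If $\Lambda_s>0$, every feasible pair $(u,\delta)$ has $\|\theta-u\|^2\ge(\Lambda_s+\delta)^2\ge4\Lambda_s\delta$. For the upper bound on $V_s$, take $\delta=\Lambda_s+1$ and $u=\theta+2\delta w$.

Finally, if $(u,\delta)$ is feasible at level $s$, then $(u+2aw,\delta+a)$ is feasible at level $s+a$. By Cauchy–Schwarz,

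$$\frac{\|\theta-u-2aw\|^2}{\delta+a}\le\frac{\|\theta-u\|^2}\delta+\frac{4a}{\gamma^2}.\qquad∎$$

### A.3 Proof of Lemma 3

Write $s=s_j$ and $\theta'=\theta_{\tau_{j-1}}$, and let $A$ be the mass of block $j$. Lemma 1 gives $D_s(\theta_t)^2\le D_s(\theta')^2+\kappa$. Dividing Lemma 1 by $\delta\ge1$ and taking the infimum gives

$$V_j\le V_s(\theta')-2A+\kappa.\tag{3}$$

With Lemma 2, this proves the first two claims.

Let $y=q(\theta')$. The margin attaining $y$ stays at most $y+A$ throughout the block, so (1) gives $A\ge\eta n/(B(1+e^{y+A}))$. There are two cases.

- If $y+A\ge0$, then $e^{2A}\ge Ae^A\ge\eta ne^{-y}/(2B)$. Thus $2A\ge(s-y)-\log(\tau_j/n)-\log(2B/\eta)$.
- If $y+A<0$, then $2A\ge\eta n/B$. Lemma 1 applied from time $0$ with $u=sw$ gives $\Lambda_s(\theta')\le\|\theta'-sw\|\le M_1(1+s)$. Now $s=\log(\tau_j/n)+\log n$, and $M_1\log n\le\eta n/B+M\le2A+M$.

In both cases, using also $A\ge0$, we get $2A\ge\Lambda_s(\theta')-M(1+\log(\tau_j/n))$. Insert this into (3). The bounds $\Lambda_s\ge\gamma^2V_s/4-1$ and $V_s(\theta')\le V_{j-1}+4a_j/\gamma^2$ then give (2). ∎

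### A.4 Proof of Lemma 4

The first inequality is Lemma 1 with $u=s_Jw$. For the second, expand the square, iterate, and use

$$-\langle r_j,w\rangle=\sum_i\alpha_i\big(s_j-q_i(\theta_{\tau_j})\big)\le\Lambda_j/\gamma^2.\qquad∎$$

## B Proofs of Proposition 1 and Theorems 2–4

Call checkpoints *doubling* if they are refresh times and all $a_j\ge\log2$. Put $p_0=pB/S$. Given the history before block $j$, the fraction of its mini-batches containing a specified example has mean at least $p_0$. This fraction lies in $[0,1]$, and the block has length at least $\tau_j/2$. Therefore

$$\mathbb P\big(\text{the example occurs in at least }p_0\tau_j/4\text{ mini-batches of block }j\mid\text{history}\big)\ge p_0/2.\tag{4}$$

The *greedy* doubling checkpoints take each $\tau_j$ as small as possible. If $j\ge2$ and $\tau_j=t_{k+1}$, they satisfy

$$a_j\le\log2+\log(t_{k+1}/t_k).\tag{5}$$

**Lemma 5.** *For doubling checkpoints, with $a_0:=1$ and $\tau_{J-1}\le t\le\tau_J$,*

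$$\mathbb E\Lambda_J\le M\sum_{j=0}^Je^{-c(J-j)}a_j,\qquad\mathbb E\|\theta_t-s_Jw\|^2\le M\sum_{j=0}^Ja_j^2 .$$

*The constants do not depend on the schedule.*

**Lemma 6.** *Let the checkpoints satisfy $\limsup a_j\le a<\infty$, and let $\nu>0$ and $0<p'<1$. Suppose that for all large $j$, given the history, any specified example occurs in at least $\nu\tau_j$ mini-batches of block $j$ with probability at least $p'$. If $\lambda>0$ and $(1-p')e^{\lambda a/\gamma}<1$, then $\sup_{t\ge1}\mathbb E\exp(\lambda\Lambda_{\log t}(\theta_t))<\infty$.*

We use Lemma 6 together with $t\mathcal L(\theta_t)\le C\exp(\Lambda_{\log t}(\theta_t))$.

### B.1 Proof of Proposition 1

Use the greedy checkpoints. By (5) and $j\le s_j/\log2$, we have $a_j/s_j=o(1/\log j)$. Let $m_j=\lceil4p_0^{-1}\log j\rceil$. For a fixed $\xi$, the event in (4) fails in all $m_j$ blocks ending with block $j$ with probability at most $j^{-2}$. By Borel–Cantelli, almost surely $N_\xi(\tau_j)\ge p_0\tau_{j-m_j}/4$ for all large $j$. Covering follows because

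$$\frac{s_{j-m_j}}{s_{j+1}}=\prod_{l=j-m_j+1}^{j+1}\Big(1-\frac{a_l}{s_l}\Big)\to1.\qquad∎$$

### B.2 Proof of Theorem 2

Use the greedy checkpoints. In (a), inequality (5) gives $a_j=o(s_j)$. Hence $\sum_{j=1}^Ja_j^2\le s_J\max_{j\le J}a_j=o(s_J^2)$, and $\log t\sim s_J$ on block $J$. Lemma 5 proves (a).

In (b) the $a_j$ are bounded. By (4), Lemma 6 applies for small $\lambda$. This proves the loss bound and shows that $\sup_j\mathbb E\Lambda_j^4<\infty$.

Now assume non-degeneracy, and let $\Pi$ project onto the span of the support vectors. By Proposition 1 and Theorem 1, almost surely every non-support margin eventually exceeds $(1+c)\log t$. Its weights $\pi_{t,i}$ are then summable, so $(I-\Pi)\theta_t$ has finite total variation. Since $\Pi w=w$, the sequence $\|(I-\Pi)r_j\|^2$ has almost surely finite total variation, which we call $Y$.

Let $X_j=\|\Pi r_j\|$. The map $r\mapsto\sum_i\alpha_i|\langle z_i,r\rangle|$ is a norm on the range of $\Pi$, and $\langle z_i,r_j\rangle\ge-\Lambda_j$ for support vectors. Thus $cX_j\le\langle r_j,w\rangle+2\Lambda_j/\gamma^2$. The first inequality of Lemma 4 now gives

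$$\|r_{j+1}\|^2-\|r_j\|^2\le-cX_j+M(1+\Lambda_j).$$

Given $J$, let $j\le J$ be the last index at which the right side exceeds $-1$, or $j=0$ if there is none. Then $X_j\le M(1+\Lambda_j)$, and summing the increments from $j$ gives

$$X_J^2\le Y+\max_{j\le J}\big[M(1+\Lambda_j)^2-(J-j)\big].$$

By the fourth-moment bound, the maximum exceeds $x$ with probability at most $M\sum_{m\ge0}(x+m)^{-2}$, uniformly in $J$. So $r_J=O_P(1)$. The first inequality of Lemma 4 extends this to all times. ∎

### B.3 Proof of Theorem 3

Take $\tau_j=t_j$. Then $a_j\to\log\rho$, and block $j$ has length $(1-1/\rho+o(1))\tau_j$. A loaded example occurs in at least a fraction $B/(2S)$ of the steps of this block with probability tending to one. Hence Lemma 6 applies with $a=\log\rho$ and every $p'<p$. ∎

### B.4 Proof of Theorem 4

Let $m=T^{1/K}/2\ge2$. Set $t_k=\lfloor m^k\rfloor$ for $1\le k\le K$ and $t_k=\lfloor2^{k-K}m^K\rfloor$ for $K<k\le2K$. These are doubling checkpoints with $t_{2K}=T$. For $k\ge1$ we have $a_k\le(\log T)/K$, so $\sum_{k\ge1}a_k^2\le(\log T)^2/K$. For $k>K$ we have $a_k\le\log4$. Both claims follow from Lemma 5. ∎

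### B.5 Proof of Lemma 5

Apply (4) to an example attaining $q(\theta_{\tau_{j-1}})$. Lemma 3 gives

$$\mathbb EV_j\le(1-p_0\gamma^2/8)(\mathbb EV_{j-1}+4a_j/\gamma^2)+M .$$

Iterating and using $a_j\ge\log2$ proves the first bound. For the second, insert the first into Lemma 4 and use $2a_ja_l\le a_j^2+a_l^2$. ∎

### B.6 Proof of Lemma 6

Let $U_j=\sqrt{D_j^2+\epsilon^{-2}}+\epsilon V_j$. By Lemma 3, for all large $j$,

$$U_j\le U_{j-1}+b,\qquad b=(a+\epsilon)(1/\gamma+4\epsilon/\gamma^2)+2\epsilon\kappa .$$

Choose $\epsilon>0$ so that $\beta=(1-p')e^{\lambda b}<1$.

With conditional probability at least $p'$, inequality (2) holds with $n\ge\nu\tau_j$. In that case $U_j\le U_{j-1}-\epsilon\gamma^2V_{j-1}/4+M$. Lemma 2 gives $U_{j-1}\le M(1+V_{j-1})$, so $U_j\le(1-c)U_{j-1}+M$. Consequently

$$\mathbb E[e^{\lambda U_j}\mid\text{history}]\le\beta e^{\lambda U_{j-1}}+Me^{\lambda(1-c)U_{j-1}}\le\tfrac{1+\beta}2e^{\lambda U_{j-1}}+M .$$

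Each $U_j$ is a bounded random variable, so $\sup_j\mathbb Ee^{\lambda U_j}<\infty$. On block $j$, Lemma 3 gives $\Lambda_{\log t}(\theta_t)\le U_{j-1}+a_j/\gamma+\sqrt\kappa$. ∎

## C Proof of Theorem 5

We pass to limit curves and use the margin as a Lyapunov function, following [8, 12]. The new step is Lemma 8, which rules out a large lag without convexity or independent sampling.

Fix the covering order and constants $\gamma_0,r_*>0$ and $t_*\ge1$. A *run* is a finite or infinite trajectory that starts at time $t_*$, has $\|\theta_{t_*}\|\ge r_*$, and satisfies $\bar q(\theta_t)\ge\gamma_0$ throughout. Constants below are uniform over runs.

Write $H_t=\|\theta_t\|^L$, and let $G$ bound the gradients of all pieces on the unit sphere. Euler's identity $\langle\nabla P(\theta),\theta\rangle=LP(\theta)$ and (1) give

$$\|\theta_{t+1}\|\ge\|\theta_t\|+L\gamma_0\mu_t\|\theta_t\|^{L-1},\qquad\frac\eta{2B}e^{-GH_t}\le\mu_t\le\eta Ce^{-\gamma_0H_t}.\tag{6}$$

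So the norm increases, and $e^{GH_t}$ gains at least a positive constant per step. Hence

$$\log t\le MH_t.\tag{7}$$

Consider a sequence of runs, each with a marked time $T$, such that $r=\|\theta_T\|\to\infty$. We suppress the sequence index. Define the *clock* $h(t)=r^{L-2}\sum_{T\le t'<t}\mu_{t'}$, and interpolate the points $\theta_t/r$ linearly at the times $h(t)$.

By (6), the clock increments tend to zero uniformly. The velocity of the curve is the convex combination $\sum_i(\pi_{t,i}/\mu_t)\nabla q_i(\theta_t/r)$. On $[0,h_0]$, where $h_0=1/(2^LG)$, the curve therefore has norm at most $2$ and speed at most $2^{L-1}G$. In Lemmas 7 and 9 we assume that every run lasts until its clock reaches a fixed $h_1\in(0,h_0]$.

**Lemma 7.** *Let $\beta$ be continuous, and suppose $r^{-L}\log t\le\beta(\theta_t/r)+o(1)$ uniformly over $t\ge T$ with $h(t)<h_1$. Then a subsequence of the curves converges uniformly on $[0,h_1]$ to a Lipschitz curve $x$. Almost everywhere, $x'$ is a convex combination of gradients $\nabla P(x)$ of pieces that are active at $x$ and satisfy $P(x)\le\beta(x)$.*

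**Lemma 8.** *Uniformly over runs, $\log t\le q(\theta_t)+o(H_t)$ as $H_t\to\infty$.*

**Lemma 9.** *A subsequence of the curves converges uniformly to a curve $x$ such that either $x(0)$ is a KKT direction or $\bar q(x(h_1))>\bar q(x(0))$. Moreover, $\bar q$ takes finitely many values on KKT directions.*

We first deduce that the normalized margin cannot drop by a fixed amount at large norm. Suppose $b_1<b_2$, and that a sequence of runs has times $T<T'$ with

$$\|\theta_T\|\to\infty,\qquad\bar q(\theta_T)\ge b_2,\qquad\bar q(\theta_{T'})\le b_1.\tag{8}$$

Choose $b\in(b_1,b_2)$ that is not the value of a KKT direction. Move $T$ to the last time before $T'$ at which $\bar q\ge b$. One step changes $\bar q$ by $o(1)$, so $\bar q(\theta_T)\to b$. By the speed bound, $h(T')\ge h_1$ for some fixed $h_1\in(0,h_0]$. The limit curve then has $\bar q(x(h_1))\le b=\bar q(x(0))$, contradicting Lemma 9. Thus (8) is impossible.

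*Part (a).* A tail of the trajectory is an infinite run. Its norm diverges by (7), so its clock from any marked time eventually exceeds $h_0$. Since (8) is impossible, $\bar q(\theta_t)$ converges. Every limit curve therefore has constant $\bar q$, and Lemma 9 shows that every limit direction is KKT. Lemma 8 and $H_t\le q(\theta_t)/\gamma_0$ give $q(\theta_t)\ge(1-o(1))\log t$, which is the loss bound.

*Part (b).* Take $\gamma_0=\bar q(v)/4$ and $t_*=r_*=1$. Suppose that for arbitrarily large initial scales, $\bar q$ falls to $\bar q(v)/2$ or below, first at time $T'$. By (6), the norm increases until then and each step changes $\bar q$ by $o(1)$. For large scales, the trajectory on $[1,T']$ is thus a run with $\bar q(\theta_1)\ge3\bar q(v)/4$. This is (8), a contradiction. ∎

### C.1 Proof of Lemma 7

Pass to a subsequence along which the curves converge uniformly and the finitely many convex weights in their velocities converge weakly in $L^2$. The limits are convex weights $\omega_P$ with $x'=\sum_P\omega_P\nabla P(x)$ almost everywhere. Let $P$ be a piece of $q_i$.

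On a compact interval where $P$ is inactive at $x$, its weight is eventually zero, because its cone is closed.

On a compact interval where $q_i(x)\ge\beta(x)+2\epsilon$, the corresponding steps eventually satisfy $q_i(\theta_t)\ge\log t+\epsilon r^L$. By (7), they also satisfy $\log t\le M(2r)^L$. By (1), the integral of the weight over this interval is at most

$$\eta Cr^{L-2}e^{-\epsilon r^L}\sum_{t:\,0\le\log t\le M(2r)^L}\frac1t\ \longrightarrow\ 0 .$$

So $\omega_P=0$ almost everywhere on the open set where $P$ is inactive or $q_i(x)>\beta(x)$. ∎

### C.2 Proof of Lemma 8

Otherwise there is a sequence of runs and times $T'$ with $H_{T'}\to\infty$ and $s:=\log T'\ge q(\theta_{T'})+\epsilon H_{T'}$. By (7) and monotonicity of the norm, $H_t\asymp s$ on $[\sqrt{T'},T']$. In particular $q(\theta_{T'})\le(1-\epsilon')s$ for some fixed $\epsilon'>0$.

*Step 1: the lag was recently small.* By (6), the total mass on $[\sqrt{T'},T')$ is at most $Ms^{2/L-1}$. Fix $\delta\in(0,1/2)$, and split $[(T')^{1-\delta},T']$ into $\lceil1/\delta\rceil$ windows of equal logarithmic length. Some window has mass at most $M\delta s^{2/L-1}$. Within it $\theta_t$ moves by at most $M\delta s^{1/L}$, so each $q_i$ changes by at most $M\delta s$.

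By covering, each example eventually occurs at least $(T')^{1-\delta}$ times in this window. At one of these steps $\mu_t\le Ms(T')^{-(1-\delta)}$. By (1), all margins of that example are then at least $(1-\delta-o(1))s$. Hence $q\ge(1-M\delta)s$ at the end of the window, with $M$ independent of $\delta$. Letting $\delta\to0$ slowly along the sequence gives times $T\in[\sqrt{T'},T']$ with $q(\theta_T)\ge(1-o(1))s$.

*Step 2: a small lag cannot amplify itself.* Mark these times, so that $r^L\asymp s$, and pass to a subsequence with $\theta_T/r\to v$. Between $T$ and $T'$ the margin drops by at least $cr^L$. The speed bound gives $h(T')\ge h_1$ for some fixed $h_1\in(0,h_0]$. For $t\le T'$ we have $r^{-L}\log t\le q(v)+o(1)$, so Lemma 7 applies with the constant function $\beta=q(v)$.

When $x$ is close to $v$, every piece active at $x$ is also active at $v$. Each piece appearing in $x'$ therefore satisfies $P(x)\le q(v)\le P(v)$. Taylor's formula gives

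$$\langle\nabla P(x),x-v\rangle\le P(x)-P(v)+M\|x-v\|^2\le M\|x-v\|^2 .$$

Thus $(\|x-v\|^2)'\le2M\|x-v\|^2$ almost everywhere near $0$. Since $x(0)=v$, Grönwall's inequality forces $x\equiv v$ there. But Euler's identity gives $\langle x',x\rangle\ge Lq(x)\ge L\gamma_0>0$, a contradiction. ∎

### C.3 Proof of Lemma 9

By Lemma 8, we may apply Lemma 7 with $\beta=q$. Every piece appearing in $x'$ then has $P(x)=q(x)$. Two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. Hence $(q\circ x)'=\langle\nabla P(x),x'\rangle$ for each such piece, and averaging gives $(q\circ x)'=\|x'\|^2$. Also $\langle x',x\rangle=Lq(x)$. Therefore, almost everywhere,

$$(\bar q\circ x)'=\|x\|^{-L}\Big(\|x'\|^2-\frac{\langle x',x\rangle^2}{\|x\|^2}\Big)\ge0 .$$

If $\bar q(x(h_1))=\bar q(x(0))$, then $x'$ is almost everywhere a positive multiple of $x$, so $x(h)$ is KKT for almost every $h$. There are finitely many pieces and their cones are closed, so the KKT condition passes to the limit $h\to0$.

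The unit KKT directions form a semialgebraic set. Every semialgebraic set is a finite union of connected smooth manifolds [14, §2.9]. Along a smooth curve $y$ in one of them, the chain rule above and the KKT condition make $(q\circ y)'$ a multiple of $\langle y,y'\rangle=0$ almost everywhere. So $q$ is constant on each manifold. ∎

## D Proof of Theorem 6

Any finite family of vectors $z_i$ is realized, up to isometry, by a two-class problem on a graph with only self-loops and features $z_i/\sqrt2$.

Consider an example with vector $z$ and margin $y$ that occurs $b\ge1$ times in a mini-batch. Its own gradient raises $y$ by $\eta x$, where $x=(b/B)\|z\|^2/(1+e^y)\le1$. Since $\eta x\le e^{\eta x}-1\le x(e^\eta-1)$, the resulting increase of $e^y$ satisfies

$$\Delta e^y\le e^\eta-1,\qquad\text{and}\qquad\Delta e^y\ge\eta\|z\|^2/(2B)\ \text{ if }y\ge0.\tag{9}$$

### D.1 Proof of parts (a) and (b)

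For orthonormal examples, $w=\sum_\xi z_\xi$. By (9), the coordinate of $\theta_t$ along $z_\xi$ is $\log(1+N_\xi(t))+O(1)$. The largest coordinate is $\log t+O(1)$. So the direction converges to that of $w$ only if the order is covering.

In (b), the example not loaded at time $t_k$ has coordinate at most $\log t_k+O(1)$ at time $t_{k+1}$, on every sample path. The largest coordinate is $\log t_{k+1}+O(1)$. This proves the first claim and gives $t_{k+1}\mathcal L(\theta_{t_{k+1}})\ge c\,t_{k+1}/t_k$, which proves the second. ∎

### D.2 Proof of part (c)

We let a large residual accumulate and then rotate it with a fan of nearly parallel constraints. A similar fan is used in [6] to produce forgetting.

Put $g=\sqrt{1-\gamma^2}$. Take $z_l=(\gamma,y_l)$ for $0\le l\le n$, where $g=y_0>\dots>y_n=\gamma^2/g$ and consecutive vectors make equal angles $\phi/n$. Add $z_*=(\gamma,-g)$. Then $w=(1/\gamma,0)$, all examples are support vectors, and the data are non-degenerate.

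Let $S=n+2$. With probability $p$, a batch lists every example. With probability $\epsilon/n$ each, it consists of copies of $z_l$, for $1\le l\le n$. Otherwise it consists of copies of $z_0$. By the assumption on $\lambda$, we can fix $n$ large and $\epsilon$ small so that

$$\zeta:=(1-p-\epsilon)\,\rho^{\lambda(g/\gamma)\cos^n(\phi/n)}>1 .$$

By Theorem 2(b), there is $M$ such that $\|\theta_{t_k}-w\log t_k\|\le M$ with probability at least $1/2$, for each $k\ge1$. Require in addition that the next $m$ batches consist of $z_0$, and the following $n$ of $z_1,\dots,z_n$ in order. This event has probability at least $\frac12(1-p-\epsilon)^m(\epsilon/n)^n$.

Let $s=\log t_{k+m+n}$ and track $r=\theta-sw$. Below, $O(1)$ is uniform in $m$ and $k$, provided $k$ is large relative to $m$. Initially $r=-(m\log\rho)w+O(1)$. Each of the $n+1$ single-example phases has length $e^{s+O(1)}$. By (9), it changes a nonnegative margin $y$ of its example to $\max(y,s)+O(1)$. So, up to $O(1)$, phase $l$ projects $r$ onto the half-plane $\{\langle z_l,r\rangle\ge0\}$. Inductively $r=O(m)$, so the margins are indeed nonnegative. Projections are 1-Lipschitz, so the errors sum to $O(1)$.

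The first projection sends $-w$ to $z_0-w=(g/\gamma)(-y_0,\gamma)$, which has norm $g/\gamma$. Since $\langle z_{l+1},(-y_l,\gamma)\rangle<0$, each later projection turns the direction to $(-y_{l+1},\gamma)$ and multiplies the norm by $\cos(\phi/n)$. The final direction is that of the unit vector $-z_*$. On our event, therefore,

$$\langle z_*,\theta_{t_{k+m+n}}\rangle=s-m(\log\rho)(g/\gamma)\cos^n(\phi/n)+O(1).$$

It follows that $\liminf_k\mathbb E[(t_k\mathcal L(\theta_{t_k}))^\lambda]\ge c\,\zeta^m$ for every $m$, with $c$ independent of $m$. ∎

### D.3 Proof of part (d)

Take unit vectors with $\langle z_1,z_2\rangle=-1/2$, and put $\sigma=\eta+\log T$. Training on one example lowers the margin of the other. By (9), both margins therefore stay at most $\sigma$ up to time $T$.

Write $\theta=(2\sigma-d_1)z_1+(2\sigma-d_2)z_2$. Initially $d_1=d_2=2\sigma$, and at all times

$$\sigma-q_1=d_1-d_2/2\ge0,\qquad\sigma-q_2=d_2-d_1/2\ge0 .$$

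An epoch changes only one of $d_1,d_2$, so it can at most halve their minimum. After $K$ epochs both are at least $2^{1-K}\sigma$. Adding the two identities gives $q(\theta_T)\le(1-2^{-K})\sigma$. Hence

$$\mathcal L(\theta_T)\ge\tfrac12e^{-(1-2^{-K})\sigma}\ge\tfrac12e^{-\eta}\,T^{-1+2^{-K}}.\qquad∎$$
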